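\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\select}{\mathit{Select}}
\newcommand{\cover}{\mathit{Cover}}

\title{VC Dimension and the \\ Price of Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a new upper bound on the sample complexity of answering counting queries
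with differential privacy. Every family $\cQ$ of counting queries on $\bits^d$,
of VC dimension $v$, can be answered to within $\pm\alpha$ with
$(\eps,\delta)$-differential privacy from
$$
n=\tilde O\Bigg(\frac{v\sqrt{d\log(1/\delta)}}{\alpha^2\eps}
+\frac{\log|\cQ|\cdot\log(1/\delta)}{\alpha\eps}\Bigg)
$$
records. In the bound for private multiplicative weights, $\sqrt d$ is multiplied
by $\log|\cQ|$, which can be of order $vd$. Here the number of queries enters
only additively. For constant $\eps$ and inverse polynomial $\delta$, privacy
therefore costs a factor of $\tilde O(\sqrt d)$ over the statistical sample
complexity $v/\alpha^2$ whenever $\log|\cQ|\le v\sqrt d/\alpha$. The same holds
for every family when $\alpha\le1/\sqrt d$, and at every accuracy when each query
reads at most $\sqrt d$ attributes. The lower bound of Bun, Ullman, and Vadhan
(STOC'14) shows that the factor $\sqrt d$ is needed in the worst case. We leave
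open whether it suffices for larger families at coarser accuracy.

The proof rests on a new composition theorem for private selection. At constant
accuracy, $T$ adaptive selections from classes of VC dimension $v$ and size $e^L$
can be made with $\tilde O(\sqrt{TvL}+L)$ records, compared to
$\tilde O(\sqrt T L)$ for the exponential mechanism.
\end{abstract}

\section{Introduction}

Let $D\in(\bits^d)^n$ be a database with one $d$-bit record per individual, and
let $\cQ$ be a family of \emph{counting queries}, each asking for the fraction of
records that satisfy some predicate. We would like to answer all of $\cQ$ to
within $\pm\alpha$ under \emph{differential privacy}~\cite{DMNS06,DKMMN06}. If
the records are drawn from a population, then a certain number of them is needed
just to make the answers representative. The factor by which privacy increases
this number is the \emph{price of privacy}. Throughout the introduction we take
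$\eps=1$ and $\delta=1/n^2$.

Bun, Ullman, and Vadhan~\cite{BUV14} determined this price for the hardest
families of a given size. Using fingerprinting codes, they showed that
$\tilde\Omega(\sqrt d\log|\cQ|/\alpha^2)$ records can be necessary. This matches
the private multiplicative weights algorithm of Hardt and Rothblum~\cite{HR10},
and is $\sqrt d$ times the worst-case statistical requirement
$\log|\cQ|/\alpha^2$.

However, as those authors point out, the statistical requirement of a particular
family is governed by its \emph{VC dimension} $v$, and is $\Theta(v/\alpha^2)$.
The quantity $\log|\cQ|$ may lie anywhere between $v$ and about $vd$. Measured
against the benchmark $v/\alpha^2$, private multiplicative weights guarantees
only a price of $\tilde O(d^{3/2})$. The algorithm of Blum, Ligett, and
Roth~\cite{BLR08} does depend on the VC dimension, but it uses
$\tilde O(vd/\alpha^3)$ records. Thus one algorithm has the right dependence on
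the number of attributes, and the other has the right dependence on the queries.
Can we have both?

There is a concrete obstacle. Multiplicative weights runs for about $d$ rounds,
and in each round it selects a badly answered query using the exponential
mechanism~\cite{MT07}. One selection takes $\log|\cQ|$ records, and composing $d$
of them multiplies this by $\sqrt d$. We show that the cost $\log|\cQ|$ needs to
be paid only once.

\begin{theorem}[Informal]\label{thm:intro-main}
Every family $\cQ$ of counting queries on $\bits^d$ of VC dimension $v$ can be
answered to within $\pm\alpha$, with approximate differential privacy, given
$$
n=\tilde O\Big(\frac{v\sqrt d}{\alpha^2}+\frac{\log|\cQ|}{\alpha}\Big)
$$
records.
\end{theorem}

For instance, when $\alpha$ is constant and $\log|\cQ|=v\sqrt d$, both earlier
bounds are of order $vd$, while ours is $\tilde O(v\sqrt d)$. In general the
price of privacy is at most $\tilde O(\sqrt d+\alpha d)$, and it is
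$\tilde O(\sqrt d)$ over a wide range of parameters.

\begin{theorem}[Informal]\label{thm:intro-price}
The price of approximate differential privacy for $\cQ$, relative to
$v/\alpha^2$, is $\tilde O(\sqrt d)$ if any one of the following holds:
\begin{enumerate}
\item $\log|\cQ|\le v\sqrt d/\alpha$;
\item $\alpha\le1/\sqrt d$;
\item each query depends on at most $\sqrt d/\alpha$ of the $d$ attributes.
\end{enumerate}
\end{theorem}

The lower bound of~\cite{BUV14} multiplies the $\sqrt d$ coming from a
fingerprinting code by reconstruction bounds that reflect the statistical sample
complexity. Theorem~\ref{thm:intro-price} says that, in these regimes, no family
is substantially harder than this product. In particular, the number of queries
may grow from $2^v$ all the way to $2^{v\sqrt d/\alpha}$ without changing the
worst-case sample complexity by more than logarithmic factors, for small $\alpha$
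and $\log(d/\alpha)\ll v\le d/2$ (Corollary~\ref{cor:tight}).

Our main tool concerns \emph{selection}: given a class $\cH$ of counting queries,
find one whose value on $D$ is within $\alpha$ of the largest.

\begin{theorem}[Informal]\label{thm:intro-select}
Any $T$ adaptively chosen selection problems, each over a class of VC dimension
at most $v$ and size at most $e^L$, can be solved to within $\alpha$, with
approximate differential privacy, given
$n=\tilde O\big((\sqrt{TvL}+L)/\alpha\big)$ records.
\end{theorem}

Over a long sequence, then, each selection behaves as if it took $\sqrt{vL}$
records rather than $L$.

\medskip
We do not remove the term $\log|\cQ|/\alpha$. Some dependence on the size of the
family is unavoidable in a bound for selection or query release stated in terms
of $v$ alone, as threshold functions show~\cite{BNSV15}. But we do not know
whether the first term of Theorem~\ref{thm:intro-main} always suffices. At
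constant accuracy, for families with $\log|\cQ|$ of order $vd$, our bound is no
better than that of~\cite{BLR08}. Our results concern sample complexity only, and
we make no claim of computational efficiency.

\subsection{Our Techniques}

\paragraph{Selection with few influential records.}
A class $\cH$ of VC dimension $v$ has only $n^{O(v)}$ distinct behaviors on the
database. The exponential mechanism pays $\log|\cH|$ rather than $v\log n$
because a bad behavior may be shared by exponentially many queries. We correct
for this by dividing the weight of a query $h$ by its \emph{local density},
$$
Z(h)=\sum_{g\in\cH}\exp\big(-\kappa\cdot\#\{i:h(x_i)\ne g(x_i)\}\big),
\qquad \kappa\approx\frac{\log|\cH|}{\alpha n}.
$$
After this correction, it is enough to reward each record that satisfies $h$ by
about $v\log n/\alpha n$. The density itself depends on the data, and a single
record can change its logarithm by $\kappa$, so nothing has been gained in the
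worst case. However, a record matters to $Z(h)$ only to the extent that it
separates $h$ from the queries that dominate the sum. We let the mechanism also
choose the scale $\kappa$ at random. An integration by parts then shows that the
expected \emph{total} influence of all $n$ records on the density is
$O(v\log n)$, regardless of $|\cH|$.

\paragraph{Charging the influential records.}
Differential privacy must hold for every record, not just for an average one. We
would like to retire a record once it has had too much influence. But its
influence depends on the other records, so a rule based on it could leak
information. Instead, the mechanism publishes a \emph{witness} $g$, drawn in
proportion to the terms of $Z(h)$, and a record is charged if it separates $g$
from $h$. The charge depends only on that record and on the public output. We
show that these charges control the privacy loss, and that few records ever
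exhaust their budgets.

\paragraph{Paying for selection with progress.}
Substituting Theorem~\ref{thm:intro-select} into multiplicative weights would
give a term $\sqrt{dv\log|\cQ|}$. To remove $\log|\cQ|$ from it, we first learn a
\emph{cover}: a set of $n^{O(v)}$ queries such that every query in $\cQ$ agrees
with a known member of the set on most of the database. We keep a public
distribution $u$ on records, and consider nets of $\cQ$ under $u$ at scales
$e^{-r}$, for $r$ increasing geometrically. If the coarsest net is not yet a
cover, then for some $r$ the difference between two consecutive approximations of
a query contains many records but has measure only $e^{-r}$. Finding it is a
selection problem with $L=O(vr)$, and increasing its weight makes progress
proportional to $r$. The total progress is at most $d$. So at constant accuracy
the values of $L$ sum to $\tilde O(vd)$, and the composed cost is
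$\tilde O(\sqrt{v\cdot vd})$.

\subsection{Other Related Work}

Lyu and Talwar~\cite{LT25} sharpened the lower bound of~\cite{BUV14} to include
the optimal dependence on $\delta$. B\l asiok et al.~\cite{BBNS19} used chaining
to replace $d$ by covering numbers of the data universe, whereas our chaining is
over the queries. A different line of work bounds private learning and query
release in terms of Littlestone dimensions~\cite{GGKM21}. For learning, Moran and
Yan~\cite{MY26} recently obtained a nearly linear bound, and Stemmer and
Tsfadia~\cite{ST26} showed that a nearly linear dependence can be necessary even
at VC dimension two. These bounds use different parameters from ours.

Reducing a VC class to a finite cover is standard when public samples are
available~\cite{BNS13,ABM19,BCMNUW20}, or when the data are smooth with respect
to a known measure~\cite{HRS20,BSR26}. We have neither, and must find the measure
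privately. One could do so with a relative-error variant of multiplicative
weights, such as that of Ghazi et al.~\cite{PREM25}. This already moves
$\log|\cQ|$ into a term of lower order in $1/\alpha$, but to our knowledge leaves
it multiplied by $\sqrt d$. Removing that factor is the contribution of this
paper.

Several of our ingredients have precedents. Beimel, Nissim, and
Stemmer~\cite{BNS15} select among the behaviors of a class on a private sample,
and our density correction is a smooth version of this idea. The sum of inverse
densities is known in metric geometry as the \emph{spread}~\cite{Wil15}.
Individual privacy budgets are due to Feldman and Zrnic~\cite{FZ21} and Kaplan,
Mansour, and Stemmer~\cite{KMS21}, among others. Charging according to the
realized output is the idea behind the target-charging technique of Cohen and
Lyu~\cite{CL23}.

\section{Preliminaries}

\subsection{Differential Privacy}

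The data universe is $\cX=\bits^d$. Two databases in $\cX^n$ are \emph{adjacent}
if they differ in one row. We assume throughout that $n\ge8$, that
$\alpha,\eps\in(0,1]$, and that $0<\delta\le1/e$. The notations $\tilde O$,
$\tilde\Omega$ and $\tilde\Theta$ hide factors polylogarithmic in
$v,d,1/\alpha,1/\eps,\log(1/\delta)$, and in $T$ and $L$ where these occur.

\begin{definition}[Differential Privacy~\cite{DMNS06,DKMMN06}]
A randomized algorithm $\cA$ on $\cX^n$ is \emph{$(\eps,\delta)$-differentially
private} if $\Pr[\cA(D)\in S]\le e^\eps\Pr[\cA(D')\in S]+\delta$ for all adjacent
$D,D'$ and all events $S$.
\end{definition}

\subsection{Counting Queries and Sample Complexity}

We identify a predicate $q:\cX\to\bits$ with a subset of $\cX$, and write
$q\oplus q'$ for the symmetric difference. Its value on $D=(x_1,\dots,x_n)$ is
$q(D)=\frac1n\sum_iq(x_i)$. For a multiset $A$ of rows, $A[q]$ denotes the
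\emph{number} of rows of $A$ that satisfy $q$.

An algorithm is \emph{$\alpha$-accurate for $\cQ$} if on every $D$, with
probability at least $2/3$, it outputs answers $a_q$ with $|a_q-q(D)|\le\alpha$
for all $q\in\cQ$. The \emph{sample complexity} of $\cQ$ is the least $n$ for
which some algorithm is both accurate and differentially private. We use the
standard guarantee of private multiplicative weights.

\begin{theorem}[\cite{HR10,GRU12,HLM12}]\label{thm:pmw}
There is a constant $C$ with the following property. For every family $\cN$ of
counting queries on $\bits^d$ and every
$$
n\ge \frac{C\sqrt{d\ln(1/\delta)}\,\ln(2|\cN|d/\alpha)}{\alpha^2\eps},
$$
some $(\eps,\delta)$-differentially private algorithm answers all of $\cN$ to
within $\pm\alpha$ with probability at least $9/10$.
\end{theorem}

\subsection{VC Dimension}

The \emph{trace} of a query on a multiset of rows is its restriction to those
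rows. The VC dimension of $\cQ$ is the largest $v$ such that $\cQ$ has all $2^v$
traces on some $v$ distinct rows. We assume $v\ge1$.

\begin{fact}[\cite{Sau72}]\label{fact:sauer}
A family of VC dimension $v$ has at most $(m+1)^v$ traces on any $m$ rows. In
particular, $\ln|\cQ|\le2vd$.
\end{fact}

An \emph{$\eta$-net} of $\cQ$ under a distribution $u$ on $\cX$ is a subfamily
$\cN\subseteq\cQ$ such that every $q\in\cQ$ has some $q'\in\cN$ with
$u(q\oplus q')\le\eta$.

\begin{fact}[\cite{Hau95}]\label{fact:haussler}
For every $u$ and $\eta\in(0,1)$, a family of VC dimension $v$ has an $\eta$-net
of size at most $e(v+1)(2e/\eta)^v$. In particular, for $r\ge4$ it has an
$e^{-r}$-net of size at most $e^{2vr}$.
\end{fact}

\section{Selection via Local Densities}\label{sec:select}

This section describes one selection step. We first establish its accuracy and
show that its witness is close to the selected query. We then bound the privacy
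loss of a row in terms of the charge that it pays.

\begin{definition}[Requests]
A \emph{request} is a tuple $(\cH,\tau,\Lambda,L)$, where $\cH$ is a nonempty
family of counting queries, $\tau>0$, and $1\le\Lambda\le L$, such that
$|\cH|\le e^L$ and $\cH$ has at most $e^\Lambda$ traces on any $n$ rows. Its
\emph{rates} are $\gamma=\Lambda/\tau$ and $\kappa=L/\tau$. Note that
$\gamma\le\kappa$.
\end{definition}

The mechanism is given in Figure~\ref{fig:select}. Weights of triples are
densities with respect to counting measure on $\cH\times\cH$ and Lebesgue measure
on $[0,1]$.

\begin{figure}[ht]
\begin{framed}
\noindent\textbf{Input:} A request $(\cH,\tau,\Lambda,L)$ and a multiset $A$ of
at most $n$ rows.

\smallskip\noindent
Let $b=8\Lambda$. For $h\in\cH$ and $s\in[0,1]$, let
$Z_s(h)=\sum_{g\in\cH}e^{-s\kappa A[h\oplus g]}$.

\smallskip\noindent
\textbf{Output:} Either $\bot$ or a triple $(h,g,s)\in\cH\times\cH\times[0,1]$,
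drawn in proportion to
$$
w_A(\bot)=e^{4\Lambda},\qquad
w_A(h,g,s)=\frac{b\,e^{-bs}\,e^{\gamma A[h]}}{Z_s(h)}\cdot
\frac{e^{-s\kappa A[h\oplus g]}}{Z_s(h)}.
$$
\end{framed}
\vspace{-4mm}
\caption{The mechanism $\select$. The selected query is $h$ and the witness is $g$.}
\label{fig:select}
\end{figure}

The second fraction in $w_A(h,g,s)$ sums to one over $g$. It is therefore the
conditional distribution of $g$ given $(h,s)$.

\subsection{Accuracy and Closeness of the Witness}

Let $\opt=\max_{h\in\cH}A[h]$. We call the outcome $\bot$ \emph{good} if
$\opt\le13\tau$. We call a triple $(h,g,s)$ \emph{good} if
$A[h]\ge\max\{\tau,\opt-13\tau\}$. All other outcomes are \emph{bad}.

\begin{lemma}\label{lem:utility}
For every request and every $A$, the following both hold.
\begin{enumerate}
\item The outcome of $\select$ is bad with probability at most $5e^{-2\Lambda}$.
\item $\E\big[\kappa\cdot A[h\oplus g]\big]\le24\Lambda$, where the outcome
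$\bot$ contributes zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
$$
F(h)=\int_0^1\frac{b\,e^{-bs}}{Z_s(h)}\,ds,
\qquad M=\sum_{h\in\cH}e^{\gamma A[h]}F(h).
$$
The triples that select $h$ have total weight $e^{\gamma A[h]}F(h)$, and $M$ is
the weight of all triples. Partition $\cH$ into at most $e^\Lambda$ \emph{cells}
according to the trace on $A$. If $h$ lies in the cell $K$ then $Z_s(h)\ge|K|$.
Hence
\begin{equation}\label{eq:total}
\sum_h\frac1{Z_s(h)}\le e^\Lambda\quad\text{for every }s,
\qquad\text{and so}\qquad\sum_hF(h)\le e^\Lambda.
\end{equation}
The next claim shows that the division by $Z_s$ does not suppress all of the
nearly optimal queries.

\begin{claim}\label{clm:M}
$M\ge\frac12e^{\gamma\cdot\opt-7\Lambda}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:M}]
For cells $K,K'$, let $\Delta(K,K')$ be the number of rows of $A$ on which their
traces differ. Let $K^*$ be a cell attaining $\opt$, and choose $K$ to maximize
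$|K|\,e^{-\kappa\Delta(K,K^*)/2}$. The maximum is at least $|K^*|\ge1$, so
$\Delta(K,K^*)\le2L/\kappa=2\tau$. Thus every $h\in K$ satisfies
$\gamma A[h]\ge\gamma\cdot\opt-2\Lambda$.

By the choice of $K$ and the triangle inequality, every cell $K'$ satisfies
$|K'|\le|K|\,e^{\kappa\Delta(K,K')/2}$. So for $h\in K$ and $s\ge1/2$,
$$
Z_s(h)\le\sum_{K'}|K'|\,e^{-\kappa\Delta(K,K')/2}\le e^\Lambda|K|.
$$
It follows that
$$
\sum_{h\in K}F(h)\ge e^{-\Lambda}\int_{1/2}^1b\,e^{-bs}\,ds
=e^{-\Lambda}\big(e^{-4\Lambda}-e^{-8\Lambda}\big)\ge\tfrac12e^{-5\Lambda}.
$$
Multiplying by $e^{\gamma\cdot\opt-2\Lambda}$ gives the claim.
\end{proof}

We now prove the first item. By~\eqref{eq:total}, the triples with $A[h]<\tau$
have weight at most $e^{2\Lambda}$. Comparing with $w_A(\bot)$, they have
probability at most $e^{-2\Lambda}$. The triples with $A[h]<\opt-13\tau$ have
weight at most $e^{\gamma\cdot\opt-12\Lambda}$, and hence probability at most
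$2e^{-5\Lambda}$ by Claim~\ref{clm:M}. Finally, if $\opt>13\tau$ then
$M\ge\frac12e^{6\Lambda}$, so $\bot$ has probability at most $2e^{-2\Lambda}$.
These three bounds sum to at most $5e^{-2\Lambda}$.

For the second item, observe that
$$
\frac{d}{ds}\,\frac1{Z_s(h)}
=\sum_g\kappa A[h\oplus g]\cdot\frac{e^{-s\kappa A[h\oplus g]}}{Z_s(h)^2}.
$$
The total weight of all outcomes is at least $M$. Integrating by parts, and
dropping the negative boundary term at $s=0$, we obtain
\begin{align*}
\E\big[\kappa A[h\oplus g]\big]
&\le\frac1M\sum_he^{\gamma A[h]}\int_0^1b\,e^{-bs}\,
   \frac{d}{ds}\frac1{Z_s(h)}\,ds\\
&\le\frac1M\sum_he^{\gamma A[h]}\Big(\frac{b\,e^{-b}}{Z_1(h)}+bF(h)\Big)
\;\le\;\frac{b\,e^{-8\Lambda}e^{\gamma\cdot\opt+\Lambda}}{M}+b\;\le\;3b.
\end{align*}
The last two steps use~\eqref{eq:total} and Claim~\ref{clm:M}. Since
$3b=24\Lambda$, the lemma follows.
\end{proof}

\subsection{The Privacy Loss of a Single Row}

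\begin{definition}[Charges]
The \emph{charge} of a row $x$ is $c(x)=0$ if the outcome is $\bot$. If the
outcome is $(h,g,s)$, it is
$$
c(x)=\gamma^2\cdot h(x)+\kappa^2\cdot(h\oplus g)(x).
$$
We call the two summands the \emph{score charge} and the \emph{witness charge}.
\end{definition}

\begin{lemma}\label{lem:loss}
Fix a request, a multiset $A$ of fewer than $n$ rows, and a row $x$. Let $p$ and
$p'$ be the densities of the outcome of $\select$ on $A$ and on $A$ with $x$
added, and let $\ell=\ln(p'/p)$. Then for every real $\lambda$ with
$1\le|\lambda|\le1/(50\kappa)$,
$$
\E_p\Big[\exp\big(\lambda\ell-50\lambda^2c(x)\big)\Big]\le1.
$$
\end{lemma}

\begin{proof}
All expectations are under $p$. Write $c=c(x)$ and $\mu=\E[c]$. Let $Y$ be the
logarithm of the ratio of the weights with and without $x$, so that
$\ell=Y-\ln\E[e^Y]$. On the outcome $\bot$ we have $Y=0$. On a triple,
$$
Y=\gamma h(x)-s\kappa\,(h\oplus g)(x)+2\theta(h,s),
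\qquad\text{where}\quad
\theta(h,s)=-\ln\E\big[e^{-s\kappa(h\oplus g)(x)}\bigm|h,s\big].
$$
Indeed, adding $x$ multiplies $Z_s(h)$ by exactly $e^{-\theta(h,s)}$.

Let $\sigma(h,s)=\Pr[(h\oplus g)(x)=1\mid h,s]$. By Jensen's inequality,
$0\le\theta\le\kappa\sigma$. Therefore $|Y|\le3\kappa\le1$, and on a triple
$$
Y^2\le3\big(\gamma^2h(x)+\kappa^2(h\oplus g)(x)+4\kappa^2\sigma\big).
$$
The last term in parentheses has four times the expectation of the witness
charge, so
\begin{equation}\label{eq:var}
\E[Y^2]\le15\mu.
\end{equation}

We will twice use the inequality $e^y\le1+y+y^2$, valid for $|y|\le1$. First,
together with Jensen's inequality it gives $0\le\ln\E[e^Y]-\E[Y]\le15\mu$. As
$|\lambda|\ge1$, we get
\begin{equation}\label{eq:center}
\lambda\ell\le\lambda Y-\lambda\E[Y]+15\lambda^2\mu.
\end{equation}
Second, let $U=\lambda Y-50\lambda^2c$. Since $c\le2\kappa^2$ and
$|\lambda|\kappa\le1/50$, we have $|U|\le1$. By~\eqref{eq:var},
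$$
\E[U^2]\le2\lambda^2\E[Y^2]+5000\lambda^4\E[c^2]
\le30\lambda^2\mu+10^4\lambda^4\kappa^2\mu\le34\lambda^2\mu.
$$
Hence $\E[e^U]\le\exp(\E[U]+\E[U^2])\le\exp(\lambda\E[Y]-16\lambda^2\mu)$.
By~\eqref{eq:center}, the expectation in the lemma is at most
$e^{-\lambda^2\mu}\le1$.
\end{proof}

\section{A Composition Theorem for Selection}\label{sec:comp}

We next answer a sequence of requests, retiring rows that have paid too much.
The procedure appears in Figure~\ref{fig:session}. The requests come from an
\emph{analyst}, which knows $n$ and sees all earlier outcomes but has no other
access to the database. The accounts of the rows are never published.

\begin{figure}[ht]
\begin{framed}
\noindent\textbf{Input:} A database $D$ and parameters $\eps,\delta$.

\smallskip\noindent
Let $B=\eps^2/(900\ln(1/\delta))$ and $\kappa_{\max}=\eps/(150\ln(1/\delta))$.

\smallskip\noindent
Give each row an account, initially $0$. A row is \emph{active} while its account
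is less than $B$, and is \emph{retired} afterwards.

\smallskip\noindent
On each request with $\kappa\le\kappa_{\max}$:
\begin{enumerate}
\item Run $\select$ on the multiset of active rows, and publish the outcome.
\item Add $c(x)$ to the account of each active row $x$.
\end{enumerate}
\end{framed}
\vspace{-4mm}
\caption{A selection session.}
\label{fig:session}
\end{figure}

\begin{theorem}\label{thm:session}
For every analyst that makes a bounded number of requests, the transcript of a
session is $(2\eps,4\delta)$-differentially private.
\end{theorem}

\begin{proof}
We may fix the coins of the analyst. Let $x$ be the $i$-th row of $D$. Let $P'$
be the distribution of the transcript on $D$, and let $P$ be its distribution
when row $i$ is deleted and the analyst is unchanged.

The account of a row is a function of that row and of the transcript so far.
Thus, given the first $t-1$ outcomes, the active multisets in the two experiments
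agree, except that the one for $D$ may also contain row $i$. Let $a_t\in\bits$
indicate that it does. This is a function of $x$ and the first $t-1$ outcomes.
Let $\ell_t$ and $c_t$ be the quantities $\ell$ and $c(x)$ of
Lemma~\ref{lem:loss} for the $t$-th request. Then
$$
\ln\frac{dP'}{dP}=\mathcal L:=\sum_ta_t\ell_t,
\qquad\text{and}\qquad
\sum_ta_tc_t\le B+2\kappa_{\max}^2\le2B.
$$

Let $\omega=3\ln(1/\delta)/\eps$, so that $1\le\omega=1/(50\kappa_{\max})$. For
$\lambda=\pm\omega$, Lemma~\ref{lem:loss} says that the partial products of
$\exp\big(a_t(\lambda\ell_t-50\lambda^2c_t)\big)$ form a supermartingale under
$P$. Therefore
$$
\E_P\big[e^{\pm\omega\mathcal L}\big]\le e^{100\omega^2B}=1/\delta.
$$
Since $(\omega-1)\eps\ge2\ln(1/\delta)$, it follows that
\begin{align*}
P'[\mathcal L>\eps]&=\E_P\big[e^{\mathcal L}\,\mathbf 1\{\mathcal L>\eps\}\big]
\le e^{-(\omega-1)\eps}/\delta\le\delta,\\
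P[\mathcal L<-\eps]&\le e^{-\omega\eps}/\delta\le\delta.
\end{align*}
So every event $S$ satisfies $P'(S)\le e^\eps P(S)+\delta$ and
$P(S)\le e^\eps P'(S)+\delta$. Two databases that differ only in row $i$ give the
same distribution $P$. Comparing each of them with $P$ yields
$(2\eps,(1+e^\eps)\delta)$-differential privacy, and $1+e^\eps\le4$.
\end{proof}

Privacy thus holds however many requests are made. What limits their number is
that retiring rows harms accuracy. Bounding this effect gives
Theorem~\ref{thm:intro-select}.

\begin{theorem}\label{thm:select}
There is a constant $C$ with the following property. Given $T,v,L$, let
$\Lambda=v\ln(n+1)+\ln(10T)$ and $L'=L+\Lambda$, and suppose that
$$
n\ge\frac{C}{\alpha\eps}\Big(\sqrt{T\Lambda L'\ln(1/\delta)}+L'\ln(1/\delta)\Big).
$$
Then some $(2\eps,4\delta)$-differentially private algorithm does the following.
It receives $T$ adaptively chosen classes $\cH_t$, each of VC dimension at most
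$v$ and size at most $e^L$, and answers each with some $h_t\in\cH_t$. With
probability at least $9/10$, we have $h_t(D)\ge\max_{h\in\cH_t}h(D)-\alpha$ for
all $t$.
\end{theorem}

\begin{proof}
Let $\tau=\alpha n/26$ and run a session on the requests
$(\cH_t,\tau,\Lambda,L')$. These are valid by Fact~\ref{fact:sauer}, and
$L'/\tau\le\kappa_{\max}$ for large $C$. Answer with the selected query, or with
a fixed member of $\cH_t$ if the outcome is $\bot$. Privacy follows from
Theorem~\ref{thm:session}. If all outcomes are good and at most $\alpha n/2$ rows
retire, then every answer has error at most $13\tau/n+\alpha/2=\alpha$.

By Lemma~\ref{lem:utility}, some outcome is bad with probability at most
$5Te^{-2\Lambda}\le1/20$. The score charges of any one row sum to at most
$T\Lambda^2/\tau^2\le B/2$ for large $C$. A retired row has therefore paid at
least $B/2$ in witness charges. The witness charges of one request sum to
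$\kappa^2A[h\oplus g]$, whose conditional expectation is at most
$24\Lambda L'/\tau$ by Lemma~\ref{lem:utility}. By Markov's inequality, more than
$\alpha n/2$ rows retire with probability at most
$$
\frac{24\,T\Lambda L'/\tau}{(B/2)(\alpha n/2)}
=O\Big(\frac{T\Lambda L'\ln(1/\delta)}{\alpha^2\eps^2n^2}\Big),
$$
which is at most $1/20$ for large $C$.
\end{proof}

We may assume $v\le L/\ln2$, so $\Lambda L'=\tilde O(vL)$, as stated in the
introduction.

\section{Applications of the Composition Theorem}\label{sec:apps}

In Section~\ref{sec:cover} we use a session to reduce an arbitrary family to one
of size $n^{O(v)}$. In Section~\ref{sec:together} we deduce
Theorems~\ref{thm:intro-main} and~\ref{thm:intro-price}.

\subsection{Learning a Cover}\label{sec:cover}

\begin{definition}[Covers]
An \emph{$\alpha$-cover} of $\cQ$ on $D$ is a subfamily $\cN\subseteq\cQ$
together with a map $\pi:\cQ\to\cN$ such that $(q\oplus\pi(q))(D)\le\alpha$ for
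every $q\in\cQ$.
\end{definition}

\begin{theorem}\label{thm:cover}
There is a constant $C$ with the following property. Let $\cQ$ be a family of
counting queries on $\bits^d$ of VC dimension $v$, and suppose that
\begin{equation}\label{eq:ncover}
n\ge\frac{C\ln(2d)}{\eps}\Bigg(\frac{v\sqrt{d\,\ln n\,\ln(1/\delta)}}{\alpha^{3/2}}
+\frac{\ln|\cQ|\,\ln(1/\delta)}{\alpha}\Bigg).
\end{equation}
Then some $(2\eps,4\delta)$-differentially private algorithm outputs a subfamily
$\cN$ of size at most $n^{4v}$ and a map $\pi:\cQ\to\cN$ that, with probability
at least $9/10$, form an $\alpha$-cover of $\cQ$ on $D$.
\end{theorem}

\begin{proof}
Let $r_j=2^{j+1}\ln n$ for $j\ge0$, and note that $r_0\ge4$. Let $J$ be the least
$j$ with $vr_j\ge\ln|\cQ|$. By Fact~\ref{fact:sauer}, $J\le\log_2(2d)$. If $J=0$
then $|\cQ|\le n^{2v}$, and we output $\cQ$ with the identity map. Otherwise set
$$
\tau=\frac{\alpha n}{26J},\qquad\Lambda=4vr_0=8v\ln n,\qquad L_j=4vr_j,
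$$
and run the algorithm of Figure~\ref{fig:cover}. All of its choices are made by
fixed rules, and it accesses $D$ only through the session.

\begin{figure}[ht]
\begin{framed}
\noindent Open a session on $D$ with parameters $\eps,\delta$. Let $u$ be uniform
on $\cX$.

\smallskip\noindent Repeat for at most $nd$ rounds:
\begin{enumerate}
\item For $0\le j<J$, let $\cN_j$ be an $e^{-r_j}$-net of $\cQ$ under $u$, of
size at most $e^{2vr_j}$. Let $\cN_J=\cQ$.
\item For $0\le j<J$, choose $\pi_j:\cN_{j+1}\to\cN_j$ with
$u(q\oplus\pi_j(q))\le e^{-r_j}$ for all $q$, and let
$$\cH_j=\{q\oplus\pi_j(q):q\in\cN_{j+1}\}.$$
\item For $j=0,1,\dots,J-1$ in order, make the request
$(\cH_j,\tau,\Lambda,L_j)$. As soon as one returns a triple $(h,g,s)$, update
$$
u(x)\leftarrow u(x)\cdot\frac{1+e^{r_j/2}h(x)}{1+e^{r_j/2}u(h)}
\qquad\text{for all }x\in\cX,
$$
and begin the next round.
\item If all $J$ requests returned $\bot$, output $\cN=\cN_0$ and
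$\pi=\pi_0\circ\dots\circ\pi_{J-1}$, and halt.
\end{enumerate}
If no round halts, output a fixed one-element subfamily and the constant map.
\end{framed}
\vspace{-4mm}
\caption{The algorithm $\cover$.}
\label{fig:cover}
\end{figure}

The nets exist by Fact~\ref{fact:haussler}, and $|\cN_0|\le e^{2vr_0}=n^{4v}$.
The requests are valid: we have $|\cH_j|\le|\cN_{j+1}|\le e^{2vr_{j+1}}=e^{L_j}$,
and $\cH_j$ has at most $(n+1)^{2v}\le e^\Lambda$ traces on $n$ rows. By the
minimality of $J$,
\begin{equation}\label{eq:Lmax}
L_j<4\ln|\cQ|\qquad\text{for all }j<J.
\end{equation}
So the second term of~\eqref{eq:ncover} ensures that $L_j/\tau\le\kappa_{\max}$,
and privacy follows from Theorem~\ref{thm:session}. It also ensures that
$\tau\ge1$, and hence $J\le n$. The first term ensures that $d\le n^2$.

Let $G$ be the event that every outcome is good. There are at most $Jnd\le n^4$
requests, so Lemma~\ref{lem:utility} gives
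$\Pr[\neg G]\le5n^4e^{-2\Lambda}\le1/20$. The next claim relates the cost of the
requests to the progress that they make. For a round $t$ that ends in an update,
let $j_t$ be the level of its last request, and let $m_t$ be the number of rows
that are active at that request and satisfy the selected query.

\begin{claim}\label{clm:progress}
In every execution, the rounds that end in an update before any bad outcome
satisfy $\sum_tm_tr_{j_t}\le3nd$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:progress}]
Consider the potential $\Phi=\sum_{i=1}^n\ln(1/u(x_i))$, where the sum includes
the retired rows. It starts at $nd\ln2$ and is never negative. Consider an update
at level $j$. Since $u(h)\le e^{-r_j}$, its denominator is at most
$1+e^{-r_j/2}\le1+1/n$. Its numerator is at least $1$ on every row, and at least
$e^{r_j/2}$ on $m_t$ of them. The outcome is good, so $m_t\ge\tau\ge1$ and
$m_tr_j\ge4$. Thus $\Phi$ decreases by at least $m_tr_j/2-1\ge m_tr_j/4$. The
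claim follows because $4\ln2<3$.
\end{proof}

In particular, on $G$ there are at most $3nd/4$ updates, and the algorithm halts
in Step 4.

\begin{claim}\label{clm:retired}
With probability at most $1/20$, the event $G$ occurs and more than $\alpha n/2$
rows retire.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:retired}]
Call a request \emph{clean} if all earlier outcomes were good. This is determined
before the request is answered. The values $L_j$ double with $j$, so the requests
of a round that stops at level $j$ have total $L$ at most $2L_j=8vr_j$. Every
clean request lies either in a round covered by Claim~\ref{clm:progress}, for
which $m_t\ge\tau$, or in one further round. By~\eqref{eq:Lmax} and
Fact~\ref{fact:sauer}, the clean requests therefore always have total $L$ at most
$$
8v\cdot\frac{3nd}{\tau}+8\ln|\cQ|\le\frac{24vnd}{\tau}+16vd\le\frac{40vnd}{\tau}.
$$
By Lemma~\ref{lem:utility}, the witness charges of a request sum to at most
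$24\Lambda L/\tau$ in conditional expectation. So the expected total witness
charge of the clean requests is at most $960\Lambda vnd/\tau^2$.

On $G$ all requests are clean, and by Claim~\ref{clm:progress} the score charges
sum to
$$
\frac{\Lambda^2}{\tau^2}\sum_tm_t
\le\frac{\Lambda^2}{\tau^2}\cdot\frac{3nd}{r_0}=\frac{12\Lambda vnd}{\tau^2}.
$$
Each retired row has paid at least $B$. By Markov's inequality, the probability
in the claim is at most
$$
\frac{972\,\Lambda vnd/\tau^2}{B\cdot\alpha n/2}
=O\Big(\frac{v^2d\,J^2\ln n\,\ln(1/\delta)}{\alpha^3\eps^2n^2}\Big).
$$
By the first term of~\eqref{eq:ncover}, this is at most $1/20$ for large $C$.
\end{proof}

With probability at least $9/10$, then, $G$ occurs and at most $\alpha n/2$ rows
retire. Suppose so, and consider the last round. All of its outcomes are $\bot$,
so the active multiset $A$ does not change during it, and $A[h]\le13\tau$ for
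every $j<J$ and $h\in\cH_j$. Given $q\in\cQ$, let $q_J=q$ and
$q_j=\pi_j(q_{j+1})$. Then $q\oplus\pi(q)$ is contained in the union of the $J$
sets $q_{j+1}\oplus q_j\in\cH_j$. So it is satisfied by at most
$13J\tau=\alpha n/2$ active rows, and by at most $\alpha n/2$ retired rows. Hence
$(\cN,\pi)$ is an $\alpha$-cover.
\end{proof}

\subsection{Putting Together the Upper Bound}\label{sec:together}

We can now prove the formal version of Theorem~\ref{thm:intro-main}.

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. For every family $\cQ$ of
counting queries on $\bits^d$ of VC dimension $v$, and every
$$
n\ge\frac{C\ln(2d)}{\eps}\Bigg(\frac{v\sqrt{d\ln(1/\delta)}\,\ln n}{\alpha^2}
+\frac{\ln|\cQ|\,\ln(1/\delta)}{\alpha}\Bigg),
$$
there is an $(\eps,\delta)$-differentially private algorithm on $(\bits^d)^n$
that is $\alpha$-accurate for $\cQ$.
\end{theorem}

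\begin{proof}
First apply Theorem~\ref{thm:cover} with parameters $\alpha/2,\eps/4,\delta/8$ to
obtain $(\cN,\pi)$. Then apply Theorem~\ref{thm:pmw} to $\cN$ with parameters
$\alpha/2,\eps/2,\delta/2$. The hypothesis gives $d\le n^2$ and $1/\alpha\le n$,
so $\ln(2|\cN|d/\alpha)=O(v\ln n)$, and both theorems apply for large $C$. Answer
each $q\in\cQ$ with the answer obtained for $\pi(q)$.

Each stage is $(\eps/2,\delta/2)$-differentially private, so their adaptive
composition is $(\eps,\delta)$-differentially private. Both stages succeed with
probability at least $4/5$. In that case the error on $q$ is at most
$\alpha/2+(q\oplus\pi(q))(D)\le\alpha$.
\end{proof}

Theorem~\ref{thm:intro-price} follows by counting queries.

\begin{corollary}\label{cor:price}
Let $\cQ$ be a family of counting queries on $\bits^d$ of VC dimension $v$. Its
sample complexity for $\alpha$-accuracy and $(1,1/n^2)$-differential privacy is
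$\tilde O(\sqrt d+\alpha d)\cdot v/\alpha^2$. It is
$\tilde O(\sqrt d)\cdot v/\alpha^2$ if $\log|\cQ|\le v\sqrt d/\alpha$, or if
$\alpha\le1/\sqrt d$, or if each query depends on at most $\sqrt d/\alpha$
attributes.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the sample complexity is
$\tilde O(\sqrt d+\alpha\ln|\cQ|/v)\cdot v/\alpha^2$. Since $\ln|\cQ|\le2vd$, this
gives the general bound and the first two cases. For the third, suppose that each
query depends on at most $k\le d$ attributes. There are at most $d^k$ sets of $k$
attributes. The queries that depend only on a given such set form a family of VC
dimension at most $v$ on $\bits^k$, so there are at most $e^{2vk}$ of them. Hence
$\ln|\cQ|\le k\ln d+2vk$, which is $\tilde O(v\sqrt d/\alpha)$ when
$k\le\sqrt d/\alpha$.
\end{proof}

\subsection{Optimality}

Finally, we compare our bound with the lower bound obtained from fingerprinting
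codes.

\begin{theorem}[\cite{BUV14}]\label{thm:buv}
For every $d$, every sufficiently small $\alpha>2^{-d/6}$, and every
$m\le2^{d/3}$, there is a family of $O(md\log(1/\alpha)/\alpha^2)$ counting
queries on $\bits^d$ whose sample complexity for $\alpha$-accuracy and
$(O(1),o(1/n))$-differential privacy is $\tilde\Omega(\sqrt d\log m/\alpha^2)$.
\end{theorem}

\begin{corollary}\label{cor:tight}
There is a constant $C$ with the following property. Suppose that
$\alpha\le1/C$, that $C\log_2(d/\alpha)\le v\le d/2$, and that
$2^v\le N\le2^{v\sqrt d/\alpha}$. Among the families on $\bits^d$ of VC dimension
at most $v$ and size at most $N$, the largest sample complexity for
$\alpha$-accuracy and $(1,1/n^2)$-differential privacy is
$$
\tilde\Theta\Big(\frac{v\sqrt d}{\alpha^2}\Big).
$$
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, the
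hypotheses imply that $\alpha>2^{-d/6}$, so we may apply Theorem~\ref{thm:buv}
with $m=2^{\lfloor v/2\rfloor}$. For large $C$ the resulting family has at most
$2^v\le N$ queries, and therefore VC dimension at most $v$. Its sample complexity
is $\tilde\Omega(v\sqrt d/\alpha^2)$.
\end{proof}

\end{document}
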